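\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\hJ}{\widehat{\nabla}J}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Finite-Time Convergence for Experience Replay in Policy Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experience replay lets a policy gradient method use each sample many times, but it makes the current policy depend on the data being replayed. Zheng, Xie and Feng bound the convergence rate of such a method by comparing every replayed sample with two auxiliary processes. We give a short, self-contained proof of their convergence theorem, with its explicit constants, for both clipped and unclipped likelihood ratios. The idea is to sum over iterations before taking expectations. After a stopping time, all likelihood ratios are at most two, and replay is, up to a small pathwise error, a rearrangement of the on-policy sum. The Markovian noise in that sum telescopes. The resulting bound needs no bias or correlation term and holds for every nonincreasing learning rate.
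\end{abstract}

\section{Introduction}

Reinforcement learning agents commonly store past transitions and train on them again, a practice known as experience replay (ER). It was central to the deep Q network \citep{mnih2015}, and \citet{fedus2020} measured how the size and age of the buffer affect learning. In policy optimization, stored samples are reweighted by a likelihood ratio (LR) or a clipped likelihood ratio (CLR). \citet{eckman2018} observed that this reweighting is biased inside a gradient search, because the current iterate was computed from the same samples. \citet{liu2020} and \citet{lin2024} showed that the bias is asymptotically negligible when fresh samples are drawn independently. For samples taken along one Markovian trajectory, \citet[Theorem~4]{zheng2021} gave a finite-time rate. That theorem is the subject of this paper.

Its original proof treats each use of each sample separately. The sample is compared with an auxiliary Markov chain and a stationary sequence, following the lag technique of \citet{bhandari2018}, \citet{zou2019} and \citet{wu2020}. The comparison is then combined with a bias theorem and a variance decomposition, through more than twenty lemmas. The sequel by \citet{zheng2026}, on selective replay, uses the same constructions, and we know of no shorter proof.

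A bound on the \emph{average} squared gradient norm does not require control of the individual estimators. A batch that passes through a first-in, first-out buffer of size $B$ is used $B$ times with weight $1/B$. If the policy moves little in the meantime, these uses add up to one on-policy use. This is a deterministic statement, so the dependence created by replay never has to be analyzed. The proof has three steps:
\begin{itemize}
\item Bounded weights: once the policy has moved slowly for one buffer length and the learning rate is small, every later likelihood ratio is at most two.
\item Rearrangement: from then on, the replayed sum can be replaced by the on-policy sum along every sample path.
\item Telescoping: one Bellman equation removes the Markovian noise from the on-policy sum.
\end{itemize}
The third step is a finite-horizon form of the Poisson equation method \citep{benveniste1990}, which \citet{karimi2019} applied to nonconvex stochastic approximation and to policy gradients without replay. The use of smoothness to bound the average squared gradient is standard \citep{ghadimi2013}. \citet{lin2024} explain their asymptotic results by noting that small steps keep the ratios near one. \citet{adibi2024} first bound the iterates by induction and then treat delays as a perturbation. Our contribution is the reduction made by the first two steps. The only result from the literature on reinforcement learning that we use without proof is the policy gradient theorem.

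Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:reduction} states the three steps, Section~\ref{sec:convergence} states the convergence results, and Section~\ref{sec:discussion} discusses their scope. The appendices contain all proofs.

\section{Problem Description}\label{sec:problem}

\noindent\textbf{Notation}: $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ is the supremum norm. For probability measures, $\|\nu-\nu'\|_1=2\|\nu-\nu'\|_{TV}=\int|\mathrm d\nu-\mathrm d\nu'|$. We write $x=(s,a)$ for a state--action pair.

\subsection{Markov Decision Process and Policy Gradient}

A Markov decision process has reward $\mathsf r(x)$, transition kernel $P$, discount factor $\gamma\in(0,1)$ and initial state $s_{\rm in}$. Policies are positive densities $\pi_\theta(a|s)$, differentiable in $\theta\in\mathbb R^d$. Let $V_\theta$ and $Q_\theta$ be the discounted value functions. The normalized discounted occupancy measures of states and of pairs are determined by
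\begin{equation}\label{eq:flow}
d_\theta=(1-\gamma)\delta_{s_{\rm in}}+\gamma\mu_\theta P,
\qquad \mu_\theta(\mathrm ds,\mathrm da)=d_\theta(\mathrm ds)\,\pi_\theta(\mathrm da|s).
\end{equation}
The objective is $J(\theta)=\E_{\mu_\theta}[\mathsf r]=(1-\gamma)V_\theta(s_{\rm in})$. Put $g(x|\theta)=(Q_\theta(x)-V_\theta(s))\nabla\log\pi_\theta(a|s)$. Under Assumption~\ref{A1} below, the policy gradient theorem states that
\begin{equation}\label{eq:pg}
\nabla J(\theta)=\E_{\mu_\theta}\big[Q_\theta(x)\nabla\log\pi_\theta(a|s)\big]=\E_{\mu_\theta}\big[g(x|\theta)\big];
\end{equation}
see \citet{sutton1999} and \citet[Eqs.~(3.4)--(3.5)]{zhang2020}.

\subsection{Policy Gradient with Experience Replay}

At iteration $k=1,\dots,K$, the agent extends a single trajectory by $n$ pairs $x^{(k,j)}=(s^{(k,j)},a^{(k,j)})$. Given the past,
\[
a^{(k,j)}\sim\pi_{\theta_k}(\cdot|s^{(k,j)}),\qquad
s^{(k,j+1)}\sim\widetilde P(\cdot|x^{(k,j)}),\qquad s^{(k+1,1)}=s^{(k,n+1)}.
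\]
The sampling kernel $\widetilde P$ need only satisfy Assumption~\ref{A2}. It may be $P$, as in \citet{zheng2021}, or the restart kernel $\gamma P+(1-\gamma)\delta_{s_{\rm in}}$, as in \citet{zheng2026}.

The buffer holds the most recent batches, indexed by $\U_k=\{k-b_k+1,\dots,k\}$, with deterministic sizes $1\le b_1\le\dots\le b_K\le B$. This covers fixed and growing buffers; the capacity $B$ is called $B_K$ by \citet{zheng2021}. Indices $i\le0$, if any occur, label an initial buffer. For a clipping threshold $U_f>1$, the weights are
\[
f^{LR}_{i,k}(x)=\frac{\pi_{\theta_k}(a|s)}{\pi_{\theta_i}(a|s)},\qquad
f^{CLR}_{i,k}(x)=\min\{f^{LR}_{i,k}(x),U_f\}.
\]
Fix $R\in\{LR,CLR\}$ and deterministic learning rates $\eta_1\ge\dots\ge\eta_K>0$. We study the same recursion as the analysis of \citet[Lemma~12]{zheng2021}, which makes one update per iteration from the whole buffer:
\begin{equation}\label{eq:update}
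\theta_{k+1}=\theta_k+\eta_k\hJ_k,\qquad
\hJ_k=\frac1{b_k}\sum_{i\in\U_k}\hJ_{i,k},\qquad
\hJ_{i,k}=\frac1n\sum_{j=1}^n f^R_{i,k}(x^{(i,j)})\,g(x^{(i,j)}|\theta_k).
\end{equation}
The mean weight at iteration $k$ and the sum of the learning rates are denoted by
\[
\bar w_k=\frac1{nb_k}\sum_{i\in\U_k}\sum_{j=1}^n\E\big[f^R_{i,k}(x^{(i,j)})\big],
\qquad S=\sum_{k=1}^K\eta_k .
\]

\subsection{Regularity Conditions}

Let $\mathbb P_{\theta,s}$ and $\E_{\theta,s}$ refer to the chain $x_m=(s_m,a_m)$, $m\ge1$, generated by $\widetilde P$ and the fixed policy $\pi_\theta$ from $s_1=s$. The following assumptions, those of \citet{zheng2021}, are in force throughout.
\begin{enumerate}[label=\textbf{A.\arabic*}]
\item\label{A1} There are positive constants $U_r,U_\Theta,L_\Theta,U_\pi$ such that, for all $s,a,\theta,\theta'$,
\begin{gather*}
|\mathsf r(s,a)|\le U_r,\qquad \|\nabla\log\pi_\theta(a|s)\|\le U_\Theta,\qquad
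\|\pi_\theta(\cdot|s)-\pi_{\theta'}(\cdot|s)\|_{TV}\le U_\pi\|\theta-\theta'\|,\\
\|\nabla\log\pi_\theta(a|s)-\nabla\log\pi_{\theta'}(a|s)\|\le L_\Theta\|\theta-\theta'\|.
\end{gather*}
\item\label{A2} There are $\kappa_0>0$ and $\kappa\in(0,1)$ such that, with $\varphi(m)=\kappa_0\kappa^m$,
\[
\|\mathbb P_{\theta,s}(s_m\in\cdot)-d_\theta\|_{TV}\le\varphi(m)\qquad\text{for all $\theta$, $s$ and $m\ge1$.}
\]
\end{enumerate}
Set
\[
U_J=\frac{U_r}{1-\gamma},\qquad M=2U_JU_\Theta,\qquad
L_0=U_JL_\Theta+\frac{1+\gamma}{1-\gamma}U_JU_\Theta^2,
\]
and fix any $L\ge L_0$. Note that $MU_\Theta\le2L$. \citet{zheng2021} take their smoothness constant $L$ from \citet[Lemma~3.2]{zhang2020}, where it equals $L_0/(1-\gamma)$, so their choice is included.

The analysis works with the scalar function
\[
\psi_\theta(x)=\langle\nabla J(\theta),g(x|\theta)\rangle,
\qquad\text{which satisfies}\qquad \E_{\mu_\theta}[\psi_\theta]=\|\nabla J(\theta)\|^2
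\]
by \eqref{eq:pg}. The next estimates are standard \citep{zhang2020,xu2020}; Appendix~\ref{app:prelim} proves them for completeness.

\begin{lemma}[Boundedness and Lipschitz Continuity]\label{lem:reg}
We have $|J|\le U_J$, $\|g\|\le M$, $\|\nabla J\|\le M/2$ and $|\psi_\theta|\le M^2/2$. As functions of $\theta$, the gradient $\nabla J$ is $L$-Lipschitz and $\psi_\theta(x)$ is $2LM$-Lipschitz.
\end{lemma}

\section{Reducing Experience Replay to On-Policy Sampling}\label{sec:reduction}

In this section $B\le K$. The three lemmas are proved in Appendix~\ref{app:technical}.

\subsection{Slow Policies Keep the Likelihood Ratios Bounded}

Small steps give weights near one, and weights near one give small steps. To start this induction, let
\[
\Delta_k=\|\theta_{k+1}-\theta_k\|,\qquad D_k=\sum_{\ell=k-B+1}^{k-1}\Delta_\ell\quad(k\ge B),
\]
and let $T$ be the first $k\in\{B,\dots,K\}$ such that
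\begin{equation}\label{eq:T}
U_\Theta(D_k+2MB\eta_k)\le\tfrac23 .
\end{equation}
If there is no such $k$, put $T=K+1$. Whether \eqref{eq:T} holds is determined by $\theta_1,\dots,\theta_k$.

\begin{lemma}[Bounded Weights]\label{lem:weights}
For $T\le k\le K$, $i\in\U_k$ and every $x$,
\[
\Delta_k\le2M\eta_k,\qquad |f^R_{i,k}(x)-1|\le\tfrac32U_\Theta\|\theta_k-\theta_i\|\le1 .
\]
Moreover, $\E[T]\le B+3LB\sum_{k=1}^K\eta_k(\bar w_k+2)$.
\end{lemma}

\subsection{Replay Rearranges the On-Policy Sum}

Let $I=\{k:T+B\le k\le K\}$, a random and possibly empty interval. Define
\[
H_k=\frac1n\sum_{j=1}^n\psi_{\theta_k}(x^{(k,j)}).
\]
This quantity involves only the fresh batch and the policy that generated it.

\begin{lemma}[Rearrangement]\label{lem:replay}
On every sample path,
\[
\sum_{k\in I}H_k\le\frac{2U_J}{\eta_K}+\tfrac12M^2B+\tfrac72LM^2BS .
\]
\end{lemma}

\subsection{Markovian Noise Telescopes}

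If the fresh batch were drawn from $\mu_{\theta_k}$, the conditional mean of $H_k$ would be $\|\nabla J(\theta_k)\|^2$. The last lemma bounds the total cost of sampling along a trajectory instead.

\begin{lemma}[Telescoping]\label{lem:markov}
For every integer $t\ge0$,
\[
\E\sum_{k\in I}\big(\|\nabla J(\theta_k)\|^2-H_k\big)
\le KM^2\varphi(nt)+M^2t+\big(4LM^2t+2nM^3U_\pi t^2\big)S .
\]
\end{lemma}

\section{Finite-Time Convergence Analysis}\label{sec:convergence}

Adding the three estimates gives the main result. It is proved, together with Corollary~\ref{cor:source}, in Appendix~\ref{app:main}.

\begin{theorem}[Convergence]\label{thm:main}
Under Assumptions~\ref{A1} and~\ref{A2}, for either estimator, any positive nonincreasing learning rates and any integer $t\ge0$, the iterates \eqref{eq:update} satisfy
\begin{align*}
\frac1K\sum_{k=1}^K\E\|\nabla J(\theta_k)\|^2
&\le\frac{2U_J}{K\eta_K}+M^2\varphi(nt)+M^2\frac{B+t}{K}\\
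&\quad+\frac1K\sum_{k=1}^K\eta_k\Big[LM^2\big(5+\tfrac34\bar w_k\big)B+4LM^2t+2nM^3U_\pi t^2\Big].
\end{align*}
\end{theorem}

\subsection{Recovering the Bound of Zheng, Xie and Feng}

The theorem of \citet{zheng2021} is expressed through
\[
w_{i,k}^2=\frac1n\sum_{j=1}^n\E\big[f^{LR}_{i,k}(x^{(i,j)})^2\big],\qquad
\bar\rho_k=\frac1{b_k^2}\sum_{i,i'\in\U_k}\Big|\max_{\ell\le d}\mathrm{Corr}\big(\hJ^{(\ell)}_{i,k},\hJ^{(\ell)}_{i',k}\big)\Big|\,w_{i,k}w_{i',k},
\]
where $w_{i,k}\ge0$ and $(\ell)$ denotes a coordinate. For CLR, everything below also holds with the clipped ratio in $w_{i,k}$. The constants are
\begin{gather*}
C_1=\max\Big\{\max_{k\le K,\ i\in\U_k}LM^2(w_{i,k}+2)\sqrt{\bar\rho_k+1},\ \ M^2(U_fL_g+MU_\pi)\Big\},\\
C_2=2nM^3U_\pi U_f,\qquad C_3=\sup_k\big\|\E[\hJ_k-\nabla J(\theta_k)]\big\|,
\end{gather*}
where $L_g$ is a Lipschitz constant of $g$ in $\theta$. The original definition of $C_1$ leaves $i$ and $k$ free. Since $C_1$ is used there uniformly over them, we have written out the maximum. The original bound also contains an unspecified constant $c$, and any $c\ge0$ will do.

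\begin{corollary}[Theorem~4 of \citealp{zheng2021}]\label{cor:source}
Let $\eta_k=\eta_1k^{-r}$ with $\eta_1>0$ and $r\in(0,1)$. For either estimator and any integer $t\ge0$,
\begin{align*}
\frac1K\sum_{k=1}^K\E\|\nabla J(\theta_k)\|^2
&\le\frac{8U_J/\eta_1}{K^{1-r}}+\frac{4cLM^2}{K}\sum_{k=1}^K\eta_k\bar\rho_k+4M^2\varphi(nt)+\frac{2^{r+1}C_3}{(1-r)K^r}\\
&\quad+\frac{2^{r+1}C_2\eta_1t^2}{(1-r)K^r}+\frac{2^{r+1}C_1\eta_1}{1-r}\,\frac{B+t}{K^r}+M^2\frac{B+t}{K}.
\end{align*}
The inequality remains true when the terms containing $c$ and $C_3$ are deleted.
\end{corollary}

The original restrictions $\eta_1\le1/(4L)$ and $t\le K-B$ are not needed.

\subsection{Simplified Rates and the Role of Clipping}

\citet{zheng2021} pass to $\mathcal O(\cdot)$ notation by treating $C_1$ as a constant. Doing the same gives their rate without its correlation term:
\begin{equation}\label{eq:rate}
\frac1K\sum_{k=1}^K\E\|\nabla J(\theta_k)\|^2
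=\mathcal O\Big(\frac1{K^{1-r}}+\varphi(nt)+\frac{t^2}{K^r}+\frac{B+t}{K^r}\Big).
\end{equation}
By Theorem~\ref{thm:main}, the implied constant depends on the weights only through $\max_k\bar w_k$. For CLR this maximum is at most $U_f$. For LR, \eqref{eq:rate} uses a uniform bound on first moments of the weights, whereas a bounded $C_1$ requires one on second moments. Choosing $t=\lceil r\log K/(n\log(1/\kappa))\rceil$ makes $\varphi(nt)\le\kappa_0K^{-r}$, and the rate becomes $\mathcal O\big(K^{r-1}+(B+\log^2K)K^{-r}\big)$.

\section{Discussion}\label{sec:discussion}

\textbf{(i) Weights.} A replayed likelihood ratio need not have mean one. Take one state, actions $a=\pm1$ with reward $a$, the policy $\pi_\theta(a)\propto e^{a\theta}$, $n=b_1=1$ and $\theta_1<0$. The two possible next iterates are $\theta_2^\pm=\theta_1+\eta_1(\pm1-\tanh\theta_1)^2$. Since $\theta_2^+>\theta_2^-$,
\[
\E\big[f^{LR}_{1,2}(x^{(1,1)})\big]=\pi_{\theta_2^+}(1)+\pi_{\theta_2^-}(-1)>1 .
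\]
The proof of Lemma~25 in \citet{zheng2021} bounds such means by one. The stopping time $T$ lets us avoid that step.

\textbf{(ii) Correlation.} After time $T$, the second-order error of an update is at most $2LM^2\eta_k$, which the staleness term of order $B\eta_k$ already covers. This is why $\bar\rho_k$ is unnecessary at this level of precision. Correlation can still affect finer quantities, such as the asymptotic covariance studied by \citet{lin2024}.

\textbf{(iii) Scope.} The argument controls sums over iterations, so it does not yield the separate per-iteration bias bound of \citet{zheng2021}. It also uses first-in, first-out replay, and we make no claim about the selective replay of \citet{zheng2026}.

\appendix

\section{Proof of the Preliminary Lemma}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
The four bounds follow from $|Q_\theta|,|V_\theta|\le U_J$ and the first formula in \eqref{eq:pg}.

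Let $h=\|\theta-\theta'\|$, and mark quantities at $\theta'$ with a prime. Integrating $\nabla\pi=\pi\nabla\log\pi$ along the segment from $\theta$ to $\theta'$ gives $\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1\le U_\Theta h$. The Bellman equations and \eqref{eq:flow} then give
\begin{gather*}
\|Q-Q'\|_\infty\le\gamma\|V-V'\|_\infty,\qquad
\|V-V'\|_\infty\le\|Q-Q'\|_\infty+U_JU_\Theta h,\\
\|\mu-\mu'\|_1\le\gamma\|\mu-\mu'\|_1+U_\Theta h .
\end{gather*}
With $\epsilon=U_\Theta h/(1-\gamma)$, the three left sides are therefore at most $\gamma U_J\epsilon$, $U_J\epsilon$ and $\epsilon$. Changing one factor at a time in the first formula of \eqref{eq:pg} and in the definition of $g$ yields
\begin{align*}
\|\nabla J(\theta)-\nabla J(\theta')\|&\le U_JL_\Theta h+(1+\gamma)U_JU_\Theta\epsilon=L_0h,\\
\|g(x|\theta)-g(x|\theta')\|&\le2U_JL_\Theta h+(1+\gamma)U_JU_\Theta\epsilon\le2L_0h .
\end{align*}
Hence $|\psi_\theta(x)-\psi_{\theta'}(x)|\le Lh\cdot M+\frac M2\cdot2Lh=2LMh$.
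\end{proof}

\section{Proofs of the Main Results}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Recall that $\|\nabla J\|^2\le M^2/4$. If $B>K$, the term $M^2B/K$ already exceeds the left side, so let $B\le K$. Fewer than $T+B$ iterations lie outside $I$, and Lemma~\ref{lem:weights} gives
\[
\E\sum_{k\le K,\ k\notin I}\|\nabla J(\theta_k)\|^2\le\frac{M^2}4\E[T+B]
\le\tfrac12M^2B+LM^2B\sum_{k=1}^K\eta_k\big(\tfrac34\bar w_k+\tfrac32\big).
\]
Add Lemma~\ref{lem:markov} and the expectation of Lemma~\ref{lem:replay}, and divide by $K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
Let $w=\max_{k\le K,\,i\in\U_k}w_{i,k}$. Then $w\ge w_{k,k}=1$, $C_1\ge LM^2(w+2)$, and $\bar w_k\le w$ by the Cauchy--Schwarz inequality. Both $5+\frac34w$ and $4$ are at most $2(w+2)$, so the square bracket in Theorem~\ref{thm:main} is at most $2C_1(B+t)+C_2t^2$. Since $S\le\eta_1K^{1-r}/(1-r)$, the theorem gives the upper bound
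\[
\frac{2U_J/\eta_1}{K^{1-r}}+M^2\varphi(nt)+M^2\frac{B+t}K+\frac{\eta_1\big(2C_1(B+t)+C_2t^2\big)}{(1-r)K^r}.
\]
Each term is at most its counterpart in the corollary, and the two remaining terms there are nonnegative.
\end{proof}

\section{Proofs of the Technical Lemmas}\label{app:technical}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Let $T\le k\le K$, and assume inductively that $\Delta_\ell\le2M\eta_\ell$ for $T\le\ell<k$. The terms of $D_k$ with $\ell<T$ also occur in $D_T$. There are fewer than $B$ other terms, each at most $2M\eta_T$. Thus, for $i\in\U_k$,
\[
y:=U_\Theta\|\theta_k-\theta_i\|\le U_\Theta D_k\le U_\Theta(D_T+2MB\eta_T)\le\tfrac23 .
\]
The bound on the score gives $|\log f^{LR}_{i,k}|\le y$, and clipping can only move a weight toward one. By convexity and $e^{2/3}<2$,
\[
|f^R_{i,k}-1|\le e^y-1\le\tfrac32y\le1 .
\]
All weights in \eqref{eq:update} are then at most two, so $\Delta_k\le2M\eta_k$. This completes the induction.

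Condition \eqref{eq:T} fails for $B\le k<T$, and each $\Delta_\ell$ occurs in at most $B$ of the sums $D_k$. Therefore
\[
T-B\le\tfrac32U_\Theta\sum_{k=B}^K(D_k+2MB\eta_k)\le\tfrac32U_\Theta B\sum_{k=1}^K(\Delta_k+2M\eta_k).
\]
Take expectations, using $\E\Delta_k\le M\eta_k\bar w_k$ and $MU_\Theta\le2L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:replay}]
We first bound the buffer averages $\bar H_k=b_k^{-1}\sum_{i\in\U_k}H_i$. Let $k\in I$ and $i\in\U_k$, so that $i>k-B\ge T$. By Lemmas~\ref{lem:reg} and~\ref{lem:weights} and $MU_\Theta\le2L$,
\[
\big|f^R_{i,k}(x)\psi_{\theta_k}(x)-\psi_{\theta_i}(x)\big|
\le\big(\tfrac34U_\Theta M^2+2LM\big)\|\theta_k-\theta_i\|
\le7LM^2(k-i)\eta_{k-B}.
\]
Average this over the samples $x^{(i,j)}$ in the buffer, whose mean age $k-i$ is at most $(B-1)/2$:
\[
\bar H_k\le\langle\nabla J(\theta_k),\hJ_k\rangle+\tfrac72LM^2(B-1)\eta_{k-B}.
\]
Put $Z_k=J(\theta_k)+U_J\in[0,2U_J]$. Since $\nabla J$ is $L$-Lipschitz and the learning rates do not increase,
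\[
\langle\nabla J(\theta_k),\hJ_k\rangle\le\frac{Z_{k+1}-Z_k}{\eta_k}+\frac{L\Delta_k^2}{2\eta_k}
\le\frac{Z_{k+1}}{\eta_k}-\frac{Z_k}{\eta_{k-1}}+2LM^2\eta_{k-B}.
\]
Summing over the interval $I$ gives
\begin{equation}\label{eq:averages}
\sum_{k\in I}\bar H_k\le\frac{2U_J}{\eta_K}+\tfrac72LM^2BS .
\end{equation}

We now exchange the order of summation. Batch $i\in I$ enters the left side of \eqref{eq:averages} with total weight $\lambda_i=\sum_{k\in I:\,i\in\U_k}1/b_k$. If it stays in the buffer through iteration $K$, then $\lambda_i\ge(K-i+1)/B$. Otherwise it first leaves at some iteration $i+m\le K$, which means that $b_{i+m}\le m$. It has then belonged to $m$ buffers of size at most $m$, so $\lambda_i\ge1$. Consequently,
\[
\sum_{i\in I}\max\{1-\lambda_i,0\}\le\sum_{\ell=1}^B\Big(1-\frac\ell B\Big)\le\frac B2 .
\]
Since $0\le H_i+M^2/2\le M^2$ for every $i$,
\[
\sum_{k\in I}\big(\bar H_k+\tfrac12M^2\big)\ge\sum_{i\in I}\lambda_i\big(H_i+\tfrac12M^2\big)
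\ge\sum_{i\in I}\big(H_i+\tfrac12M^2\big)-\tfrac12M^2B .
\]
Cancel the constants and apply \eqref{eq:averages}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:markov}]
Let $N=nt$, and consider the $N$-step value function for the reward $\psi_\theta$,
\[
u_\theta(s)=\E_{\theta,s}\sum_{m=1}^N\psi_\theta(x_m).
\]
The sum has absolute value at most $NM^2/2$. Replacing $\pi_\theta$ by $\pi_{\theta'}$ one action at a time changes the law of $(x_1,\dots,x_N)$ by at most $NU_\pi\|\theta-\theta'\|$ in total variation. With Lemma~\ref{lem:reg}, this gives
\begin{equation}\label{eq:u}
\|u_\theta\|_\infty\le\tfrac12NM^2,\qquad
\|u_\theta-u_{\theta'}\|_\infty\le\big(2LMN+M^2U_\pi N^2\big)\|\theta-\theta'\| .
\end{equation}
By the Markov property and Assumption~\ref{A2},
\[
\E_{\theta,s}\big[\psi_\theta(x_1)+u_\theta(s_2)-u_\theta(s_1)\big]=\E_{\theta,s}\big[\psi_\theta(x_{N+1})\big]
\ge\|\nabla J(\theta)\|^2-M^2\varphi(N).
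\]
The left side involves a single transition. We may therefore apply the inequality to the actual trajectory, with $\theta=\theta_k$ and $s=s^{(k,j)}$, conditionally on the history up to $s^{(k,j)}$. That history determines both $\theta_k$ and the event $\{k\in I\}=\{T\le k-B\}$. Multiply by the indicator of this event, take expectations, average over $j$ and sum over $k$:
\[
\E\sum_{k\in I}\big(\|\nabla J(\theta_k)\|^2-H_k\big)
\le KM^2\varphi(N)+\frac1n\E\sum_{k\in I}\Big[u_{\theta_k}(s^{(k+1,1)})-u_{\theta_k}(s^{(k,1)})\Big].
\]
Replace $u_{\theta_k}(s^{(k+1,1)})$ by $u_{\theta_{k+1}}(s^{(k+1,1)})$. By \eqref{eq:u} and $\Delta_k\le2M\eta_k$, this changes the last sum by at most $(2LMN+M^2U_\pi N^2)\,2MS$. The new sum telescopes over the interval $I$ to at most $NM^2$. Dividing by $n$ and substituting $N=nt$ proves the lemma.
\end{proof}

\end{document}
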